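# A Cube-Root Limit to Adaptation in Testing for the Presence of Significant Predictors

Claude

*Autonomous unpublished manuscript*

Resampling tests for marginal screening imitate an oracle who knows the critical value of the largest sample covariance between an outcome and $p$ predictors. This oracle detects any covariance that exceeds its critical value by a sufficiently large multiple of $n^{-1/2}$. We ask what margin is needed without that knowledge, in the worst case over bounded iid data, when the null hypothesis states only that all the covariances vanish. A margin of order $n^{-1/2}$ suffices if $\log p\le n^{1/3}$, but no test attains it once $\log p\ge n^{5/6}(\log n)^2$. For $\log p\ge n^{4/3}\log n$, the optimal margin is exactly of order $n^{-1/3}$. This order is attained by a single unbalanced split of the sample, so no bootstrap or cross-validation scheme improves on it in that range. The same rates govern the excess length of honest confidence intervals for the largest absolute covariance.

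KEY WORDS: Data splitting; Honest confidence interval; Marginal screening; Minimax lower bound; Oracle calibration

## 1. INTRODUCTION

When candidate predictors are strongly dependent, their largest spurious association with an outcome can be far smaller than a Bonferroni correction anticipates. The adaptive resampling test (ART) of McKeague and Qian (2015) recovers the resulting loss of power by estimating the null distribution of the strongest marginal effect. Its theory treats the number of predictors $p$ as fixed. The authors asked for an extension to growing $p$ and, in their rejoinder, for honest and tractable confidence intervals for the strongest effect in that setting.

The meaning of the null hypothesis matters here. Shah and Samworth (2015) observed that permutation gives an exact test in any dimension if the outcome is independent of the predictors. The rejoinder stressed that ART requires only zero correlation. Leeb (2015) explained why the null distribution is estimable for fixed $p$, and cautioned against carrying that conclusion into high dimensions.

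Much has since been learned about particular calibrations. Chernozhukov, Chetverikov, and Kato (2013) justified Gaussian and bootstrap approximations for maxima with exponentially many coordinates, and Hill (2026) developed a marginal screening test along these lines. For bounded, standardized summands with arbitrary covariance, Chernozhukov et al. (2026) established Gaussian approximation when $\log p=o(n^{1/3})$ and showed that their error bound is sharp. Without a restriction on $p$, symmetrization gives resampling bounds that are accurate up to constant factors (Fromont 2007; Arlot, Blanchard, and Roquain 2010; see also Maillard and Saumard 2026). A recent preprint (arXiv:2612.47154) studies the optimal widths of simultaneous intervals. None of this supplies a lower bound for a global test relative to the oracle, since such a test need not approximate a distribution or cover all $p$ parameters.

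An older way to avoid calibration is to select on one part of the data and test on another (Cox 1975; Wasserman and Roeder 2009; Kim and Ramdas 2024). Luedtke and van der Laan (2018) used a sequential form of this idea to obtain intervals for the maximal correlation. Splitting appears wasteful, and one might hope to remove the waste by combining many splits.

We show that, for bounded data in unrestricted dimension, the worst-case order of the loss cannot be reduced. A suitably sized split detects every covariance that exceeds the oracle's critical value by a constant times $n^{-1/3}$. Our main result is a matching lower bound for all tests when $\log p\ge n^{4/3}\log n$. The same construction rules out the oracle's $n^{-1/2}$ margin once $\log p\ge n^{5/6}(\log n)^2$, which includes dimensions in which Bonferroni's test is still consistent. As far as we know, these are the first lower bounds of this kind.

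The construction uses predictors that behave like unstable learning rules. Parity examples in which leave-one-out validation fails are classical (see Kearns and Ron 1999), and Luo and Barber (2024) proved impossibility results for evaluating a black-box algorithm. Here there is no black box: the analyst sees every predictor at every observation, and all uses of those data must be defeated at once.

Section 2 defines the oracle comparison. The results are stated in Section 3, and the construction is given in Section 4. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. MARGINAL SCREENING AND ORACLE CALIBRATION

Let $\mathcal P_p$ be the set of all laws of $(\mathbf X,Y)$ on $[-1,1]^p\times[-1,1]$. We observe an iid sample of size $n\ge8$ from some $P\in\mathcal P_p$. Write $\|\cdot\|$ for the maximum norm, and put
$$\mu=\big(\operatorname{cov}(X_k,Y)\big)_{k=1}^p,\qquad \theta=\theta(P)=\|\mu\|.$$
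The hypotheses are
$$H_0:\theta=0\qquad\text{versus}\qquad H_a:\theta>0,$$
exactly as for ART. If the predictors have a common variance, $\theta$ is proportional to the absolute slope of the maximally correlated predictor.

Let $\hat\mu$ be the vector of sample covariances, with divisor equal to the sample size. Fix a level $\gamma\in(0,1)$. The *oracle critical value* $q=q_n(P)$ is the $(1-\gamma)$-quantile of $\|\hat\mu-\mu\|$ under $P$. It is what a perfectly accurate bootstrap would return.

The oracle rejects when $\|\hat\mu\|>q$, and so has level $\gamma$. By looking at a single coordinate that attains $\theta$, we see that $\|\hat\mu\|\ge\theta-O_P(n^{-1/2})$, uniformly in $p$ and $P$. Thus the oracle has any prescribed power once $\theta>q+Cn^{-1/2}$, with $C$ free of $p$ and $P$. It can also report a confidence interval for $\theta$ of length $q+O(n^{-1/2})$.

Fix $\eta\in(0,1-\gamma)$. Define the *optimal margin* $\delta_{n,p}$ as the infimum of those $\delta\ge0$ for which some test, possibly randomized, satisfies

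* $P(\text{reject})\le\gamma$ for every $P\in\mathcal P_p$ with $\theta(P)=0$, and
* $P(\text{reject})\ge1-\eta$ for every $P\in\mathcal P_p$ with $\theta(P)>q_n(P)+\delta$.

Matching the oracle's guarantee means that $\delta_{n,p}=O(n^{-1/2})$.

## 3. THE COST OF ADAPTATION

We begin with what can be achieved. Holding out $h$ pairs of observations inflates the selection error by about $qh/n$ and leaves a validation error of order $h^{-1/2}$. A rough estimate of $q$ is enough to balance the two.

*Splitting procedure.* Fix a constant $z>0$.

1. Let $\hat\mu'$ and $\hat\mu''$ be computed from the first two blocks of $\lfloor n/4\rfloor$ observations. Set $D=1+\sqrt n\,\|\hat\mu'-\hat\mu''\|$ and $\hat h=\lceil n/(8D^{2/3})\rceil$.
2. Compute the sample covariances $\tilde\mu$ from the first $n-2\hat h$ observations, and let $\hat k$ maximize $|\tilde\mu_k|$.
3. Arrange the remaining observations in $\hat h$ pairs. Let $B$ be the average over these pairs of $(X_{\hat k}-X'_{\hat k})(Y-Y')/2$.

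Report the interval
$$\hat I=\big[\,|B|-z\hat h^{-1/2},\ \|\tilde\mu\|+zn^{-1/2}\,\big],$$
and reject $H_0$ if $0\notin\hat I$.

**Theorem 1.** Let $\alpha\in(0,1)$. There are constants $z$ and $C$, depending only on $\alpha$ and $\gamma$, with the following properties.

(a) For all $n\ge8$, $p\ge1$ and $P\in\mathcal P_p$, with probability at least $1-\alpha$ the interval $\hat I$ contains $\theta$ and has length at most
$$q+C\{(q/n)^{1/3}+n^{-1/2}\}.$$

(b) If $\log p\le n^{1/3}$, there is another interval for which the same statement holds with length at most $q+Cn^{-1/2}$.

Part (a) gives honest intervals in every dimension, with $O(np)$ computation. Their length is at most $(1+o(1))q$, with probability at least $1-\alpha$, whenever $\sqrt n\,q\to\infty$. Our main result concerns the remainder.

**Theorem 2.** Let $\varepsilon\in(0,1)$. There are constants $c>0$ and $n_0$, depending only on $\varepsilon$ and $\gamma$, such that the following holds for $n\ge n_0$. Suppose that either

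(a) $\log p\ge n^{4/3}\log n$ and $\Delta=cn^{-1/3}$, or

(b) $\log p\ge n^{5/6}(\log n)^2$ and $\Delta=c\{\min(\log p,n)\}^{3/5}/(n\log n)$.

Then there are priors $\pi_0$ and $\pi_1$ on $\mathcal P_p$, supported respectively on
$$\{P:\theta(P)=0\}\qquad\text{and}\qquad\{P:\theta(P)\ge q_n(P)+\Delta\},$$
under which the laws of the sample differ by at most $\varepsilon$ in total variation. The conclusion also holds if $\theta$ and $q_n$ are defined using correlations in place of covariances.

**Corollary 1.** As $n\to\infty$,
$$\begin{aligned}
\delta_{n,p}&=O(n^{-1/2})&&\text{if }\log p\le n^{1/3},\\
\sqrt n\,\delta_{n,p}&\to\infty&&\text{if }\log p\ge n^{5/6}(\log n)^2,\\
\delta_{n,p}&\asymp n^{-1/3}&&\text{if }\log p\ge n^{4/3}\log n.
\end{aligned}$$
Moreover, under the conditions of Theorem 2, consider any interval for $\theta$ with coverage at least $1-\alpha$ throughout $\mathcal P_p$. For some $P\in\mathcal P_p$, its length is at least $q_n(P)+\Delta$ with probability at least $1-2\alpha-\varepsilon$.

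*Scope of the lower bound.* Theorem 2 places no restriction on the test statistic or on computation. It therefore covers any choice of the pretest threshold in ART, iterated bootstraps, subsampling, and aggregation over all possible splits. Any such method either exceeds its level at some null law or needs the stated margin.

## 4. A LEAST FAVORABLE EXAMPLE

### 4.1 Outline

Informally, each predictor memorizes a set $S$ of latent labels. It agrees with $Y$ when the label of an observation belongs to $S$, and makes a weak guess otherwise. There are so many predictors that some have memorized all the labels in the sample. A predictor with a large true covariance can hide among these.

Under the null, the guesses are uncorrelated with $Y$. Under the alternative, they have a small positive covariance with it. Part of the largest sample covariance is then signal, so the oracle's critical value drops and the hidden predictor lies above it.

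To notice the difference, a test has to evaluate the guesses. Two devices prevent this. First, predictors with smaller memories occur in much larger, random numbers. They mask all guesses except those of predictors whose memory nearly coincides with the sample. Second, the unmasked guesses are generated by high-order $U$-statistics with common Gaussian coefficients. Their errors are correlated in such a way that all splits together reveal little about the small covariance.

### 4.2 Construction

Take positive integers $s,h,K$, depending on $n$, such that
$$s\le n/10,\qquad h=o(s),\qquad h/\sqrt n\to\infty,\qquad K\le h,\tag{1}$$
and, for a small constant $\kappa>0$,
$$h^3K\log^2(eK)\le\kappa s^2,\qquad (s+h^2/K)\log n\le\kappa\log p.\tag{2}$$
The margin will be $h/(2n)$. Part (a) of Theorem 2 uses only $K=1$. Throughout, $n$ is sufficiently large, and $\iota\in\{0,1\}$ indicates which prior is being built.

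*Latent variables.* Let $N=2n^8$ and $\Omega=\{1,\ldots,N\}$. A label $U$ equals each $u\in\Omega$ with probability $s/(nN)$, equals an extra symbol $*$ with probability $n^{-2}$, and otherwise equals $0$. Let $Y$ and $R$ be fair signs, with $U,Y,R$ independent. A function $v:\Omega\cup\{*\}\to[-1,1]$ defines the predictor
$$X_v=R\,1_{U=0}+Yv(U)\,1_{U\ne0}.$$
It has mean zero, and
$$\operatorname{cov}(X_v,Y)=\frac sn\,\bar v+\frac{v(*)}{n^2},\qquad\text{where }\bar v=\frac1N\sum_{u\in\Omega}v(u).\tag{3}$$

*Guesses.* Set
$$J=\lceil 3h/K\rceil,\qquad m_j=s-2h+jK\quad(0\le j\le J),\qquad b=4h/s.$$
Thus $s+h\le m_J\le s+2h$. For $1\le\ell\le K$, set
$$d=\Big\lfloor\frac{s}{6hK}\Big\rfloor,\qquad r_\ell=\ell^2d,\qquad \tau_\ell^2=\frac1{\ell H_K}\binom{m_0}{r_\ell},\qquad\text{where } H_K=\sum_{i=1}^K\frac1i .$$
Conditions (1) and (2) give $hK=o(s)$. Hence $d\ge s/(12hK)\ge1$, and also $r_K\le s/6$.

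Attach an independent $N(0,1)$ variable $\xi_T$ to every subset $T\subset\Omega$. For $S\subset\Omega$ with $|S|=m_j$, $j\ge1$, and $u\in\Omega\setminus S$, define
$$W(S,u)=\sum_{\ell=1}^K\tau_\ell\binom{m_j}{r_\ell}^{-1}\sum_{T\subset S,\ |T|=r_\ell}\xi_{T\cup\{u\}}.\tag{4}$$
For fixed $S$, different values of $u$ involve disjoint sets of coefficients. The variables $W(S,u)$ are therefore iid $N(0,\sigma_j^2)$, with $0<\sigma_j\le1$.

*Templates.* We use the following indexed functions on $\Omega$, each with a target mean $\nu$. Different indices count as different templates even if the functions coincide.

* A template of level $0$ is indexed by a function $g$ from at most $2s$ points of $\Omega$ into $\{1,\frac13,-\frac13\}$ that takes the value $1$ at most $m_0$ times. It equals $g$ on those points and $(-1)^u/3$ elsewhere. Its target is $\nu=0$.
* A template of level $j\in\{1,\ldots,J\}$ is indexed by a set $S$ of size $m_j$ and a function $g$ from at most $3h$ points of $\Omega\setminus S$ into $\{\frac13,-\frac13\}$. It equals $1$ on $S$, equals $g$ on the domain of $g$, and equals $\frac13\operatorname{sign}\{W(S,u)+\iota b\}$ elsewhere. Its target is $\nu=\{2\Phi(\iota b/\sigma_j)-1\}/3$.

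We also use a *signal* $v\equiv1$ with $\nu=1$, and a *filler* $v\equiv0$ with $\nu=0$.

In every case, let $v(*)$ be $ns(\nu-\bar v)$ truncated to $[-1,1]$. Call $\xi$ *balanced* if $|\bar v-\nu|\le n^{-2}$ for all templates. Then no truncation occurs, and (3) gives
$$\operatorname{cov}(X_v,Y)=s\nu/n.\tag{5}$$

*Multiplicities.* Put $Q=(2N+1)^{10h}$ and $Q_0=2(3N+1)^{2s}$. There are at most $Q_0$ templates. Define
$$M_J=n,\qquad M_j=nQM_{j+1}\quad(1\le j<J),\qquad M_0=nQ_0M_1.$$
Independently for each template of level $j$, include a number of copies of its predictor that is uniform on $\{1,\ldots,M_j\}$. If $\iota=1$, also include one copy of the signal.

The total is at most $Q_0M_0+1$, whose logarithm is bounded by an absolute constant times $(s+h^2/K)\log n$. For small $\kappa$, the total is therefore at most $p$. Add fillers to obtain exactly $p$ predictors, and order them uniformly at random.

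The coefficients $\xi$, the multiplicities and the ordering determine a law $P\in\mathcal P_p$. They are drawn independently of the latent sample. Let $\pi_\iota$ be the distribution of this law conditional on $\xi$ being balanced.

## 5. DISCUSSION

For bounded data, the adaptation to dependence sought by ART is possible to first order in every dimension. What cannot be preserved is the oracle's root-$n$ margin. In unrestricted dimension it must be replaced by $n^{-1/3}$, and a single split is then optimal in order.

The upper and lower bounds have been matched only for $\log p\ge n^{4/3}\log n$. We have not located the dimension at which the root-$n$ margin is lost; our results place its logarithm between $n^{1/3}$ and $n^{5/6}(\log n)^2$. Nor have we shown that the factor $q^{1/3}$ in Theorem 1 is sharp when $q$ is small.

The example is deliberately adversarial. It contains many duplicated predictors, and under its null laws the predictors are uncorrelated with the outcome but not independent of it. It does not suggest that splitting is preferable to resampling for ordinary designs. It does show that a dimension-free root-$n$ oracle guarantee needs assumptions beyond boundedness and zero correlation. It would be interesting to know whether independence under the null is enough.

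## APPENDIX: PROOFS

*Proof of Theorem 1.* All $O$ and $O_P$ terms in this proof are uniform in $n$, $p$ and $P$. Let
$$V_i=(\mathbf X_i-E\mathbf X)(Y_i-EY)-\mu,\qquad S_m=\sum_{i\le m}V_i,\qquad G(m)=E\|S_m\|,\qquad w=G(n)/\sqrt n.$$
Then $\|V_i\|\le5$. By Jensen's inequality, $G(m)$ is nondecreasing. Also $G(m)/m$ is nonincreasing, because a sample mean is the average of its subsample means. The sample covariance vector $\hat\mu_{(m)}$ of the first $m$ observations satisfies
$$\|\hat\mu_{(m)}-\mu-S_m/m\|\le2|\bar Y_m-EY|.\tag{A.1}$$
By Doob's inequality, the right side is $O_P(n^{-1/2})$ uniformly over $n/8\le m\le n$. The same is true of any one fixed coordinate of $S_m/m$.

The martingale $E(\|S_n\|\mid V_1,\ldots,V_m)$ has increments bounded by $10$ and dominates $\|S_m\|$. Another application of Doob's inequality gives
$$\|S_n\|=G(n)+O_P(\sqrt n),\qquad \max_{m\le n}\|S_m\|\le G(n)+O_P(\sqrt n).\tag{A.2}$$
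Consequently,
$$\sqrt n\,\|\hat\mu-\mu\|=w+O_P(1),\qquad \sqrt n\,q=w+O(1).\tag{A.3}$$

For part (a), let $m=\lfloor n/4\rfloor$ and let $S_m'$ be an independent copy of $S_m$. Since $G(m)\le E\|S_m-S_m'\|\le2G(m)$, the number $w_1=\sqrt n\,E\|S_m-S_m'\|/m$ lies in $[w,16w]$. The same concentration argument gives $D=1+w_1+O_P(1)$. As $D\ge1$, both $D/(1+w)$ and its reciprocal are $O_P(1)$. Since also $D\le1+2\sqrt n$, rounding has no effect on orders, and
$$\hat h/n=O_P\{(1+w)^{-2/3}\},\qquad (n/\hat h)^{1/2}=O_P\{(1+w)^{1/3}\}.\tag{A.4}$$

We have $\hat h\le n/4$, and $\hat h$ depends only on the first half of the sample. Given the selection data, $B$ is thus an average of $\hat h$ independent variables bounded by $2$, with mean $\mu_{\hat k}$. Fix $k_0$ with $|\mu_{k_0}|=\theta$. For large $z$, with probability at least $1-\alpha/2$,
$$|B-\mu_{\hat k}|\le z\hat h^{-1/2}\qquad\text{and}\qquad|\tilde\mu_{k_0}-\mu_{k_0}|\le zn^{-1/2}.$$
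On this event $\hat I$ contains $\theta$, and its length is at most $\|\tilde\mu-\mu\|+2z\hat h^{-1/2}+zn^{-1/2}$. By (A.1) and (A.2),
$$\sqrt n\,\|\tilde\mu-\mu\|\le w(1+4\hat h/n)+O_P(1).$$
Part (a) now follows from (A.3) and (A.4).

For part (b), let $H$ be half the distance between the sample covariance vectors of the first two blocks of $\lfloor n/2\rfloor$ observations. As before, $\sqrt nH=w_2+O_P(1)$, where $w_2=n^{-1/2}E\|\sum_ie_iV_i\|$ with $e_i=1$ for $i\le n/2$ and $e_i=-1$ otherwise.

The sums defining $w$ and $w_2$ have the same covariance matrix. For the corresponding Gaussian vector, $E\|Z\|\le5\sqrt{2\log(2p)}=O(n^{1/6})$. Lemma A.1 below, with $\rho=5/\sqrt n$ and $\lambda=n^{1/3}$, gives $w_2=w+O(1)$. By (A.3), the interval $[\,\|\hat\mu\|-H-zn^{-1/2},\ \|\hat\mu\|+zn^{-1/2}\,]$ has the required properties for large $z$. □

The lemma uses the standard smooth maximum and Gaussian interpolation, as in Chernozhukov, Chetverikov, and Kato (2013).

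**Lemma A.1.** Let $S=\sum_i\chi_i$, where the $\chi_i\in\mathbb R^p$ are independent and centered, with $\|\chi_i\|\le\rho$. Let $Z$ be centered Gaussian with the same covariance matrix $\Sigma$ as $S$. For every $\lambda>0$,
$$\big|E\|S\|-E\|Z\|\big|\le\lambda^{-1}\log(2p)+(e^{4\lambda\rho}-1)E\|Z\|.$$

*Proof.* Let $F(x)=\lambda^{-1}\log\sum_k2\cosh(\lambda x_k)$. Then $0\le F(x)-\|x\|\le\lambda^{-1}\log(2p)$ and $\|\nabla F\|_1\le1$. The quadratic form of $\nabla^2F(x)$ is $\lambda$ times a variance under weights proportional to $e^{\pm\lambda x_k}$. Moving $x$ by at most $\rho$ changes each normalized weight, and hence this quadratic form, by a factor between $e^{-2\lambda\rho}$ and $e^{2\lambda\rho}$.

Take $Z$ independent of the $\chi_i$. Put $S(t)=\sqrt t\,S+\sqrt{1-t}\,Z$ and $f(t)=E\operatorname{tr}\{\Sigma\nabla^2F(S(t))\}\ge0$. Gaussian integration by parts gives
$$\sqrt{1-t}\,f(t)=E\langle\nabla F(S(t)),Z\rangle\le E\|Z\|.$$
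In $E\langle\nabla F(S(t)),\chi_i\rangle$, expand the gradient about $S(t)-\sqrt t\,\chi_i$, which is independent of $\chi_i$. The constant term has mean zero. Apply the Hessian comparison once to remove $\chi_i$ and once to restore it. Summing over $i$ shows that $E\langle\nabla F(S(t)),S\rangle$ lies between $e^{-4\lambda\rho}\sqrt t\,f(t)$ and $e^{4\lambda\rho}\sqrt t\,f(t)$. Therefore
$$\Big|\frac d{dt}EF(S(t))\Big|\le\frac{(e^{4\lambda\rho}-1)E\|Z\|}{2\sqrt{1-t}}.$$
Integrate over $0<t<1$. □

*Proof of Theorem 2.* We first analyze the construction under (1) and (2), and then choose its parameters.

Let $A$ be the set of labels in $\Omega$ that occur in the sample, and let $a=|A|$. Let $\mathcal E$ be the event that no such label is repeated, that $*$ does not occur, and that $|a-s|\le h$. The law of the latent sample $(U_i,Y_i,R_i)_{i\le n}$ is the same for all designs. By (1), we have $a=s+O_P(\sqrt s)$ and $\Pr(\mathcal E)\to1$.

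**Lemma A.2.** For each $\iota$, the probability that $\xi$ is balanced tends to one. Every law in the support of $\pi_0$ has $\theta=0$. For large $n$, every law in the support of $\pi_1$ has $\theta\ge q+h/(2n)$, whether covariances or correlations are used.

*Proof.* For each $S$, the variables $\frac13\operatorname{sign}\{W(S,u)+\iota b\}$, $u\notin S$, are independent with mean $\nu$. By Hoeffding's inequality, their average differs from $\nu$ by more than $n^{-2}/2$ with probability at most $2e^{-n^4}$. There are $\exp\{O(n\log n)\}$ sets $S$. The values on $S$ and on the domain of $g$ alter an average by $O(n/N)$, and this also covers level $0$. The first assertion follows. The second follows from (5), since all targets in use vanish when $\iota=0$.

Now let $\iota=1$. The signal has covariance $s/n$. At every level $j\ge1$,
$$\tfrac13\ge\nu\ge\{2\Phi(b)-1\}/3\ge b/4=h/s,$$
because $b\to0$. On $\mathcal E$, uniformly over predictors and designs,
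$$n\,\widehat{\operatorname{cov}}(X_v,Y)=\sum_{u\in A}v(u)+O_P(\sqrt n).$$
Indeed, the remainder is bounded by $|\sum_iR_iY_i1_{U_i=0}|+|\sum_iY_i|$.

For a template, let $t$ be the number of points of $A$ at which $v\ne1$. Then $-a/3\le\sum_Av\le a-2t/3$. In particular,
$$-0.4a-O_P(\sqrt n)\le n\,\widehat{\operatorname{cov}}(X_v,Y)\le a-t/2+O_P(\sqrt n).\tag{A.5}$$
At level $0$ the true covariance is zero, and $t\ge a-m_0=2h+O_P(\sqrt s)$. At the other levels the true covariance lies in $[h/n,\,0.4s/n]$. The signal and the filler have estimation errors $O_P(n^{-1/2})$. Since $h=o(s)$, we obtain
$$n\|\hat\mu-\mu\|\le s-h+O_P(\sqrt n).$$
Thus $nq\le s-h+O(\sqrt n)\le n\theta-h/2$.

For correlations, all population variances lie in $[0.89,1]$. The correlation of a template is therefore zero at level $0$ and lies in $[h/n,\,0.4s/n]$ otherwise, while that of the signal is at least $s/n$. On $\mathcal E$, a template predictor has sample second moment $1-8t/(9n)$. Its sample mean is within $4t/(3n)$ of that of the signal, which is $O_P(n^{-1/2})$. As $t\le a\le n/9$, its sample variance is at least $1-1.3t/n-O_P(1/n)$.

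Passing from sample covariance to sample correlation thus multiplies by a factor between $1$ and $1+t/n+O_P(1/n)$. Since $(a-2t/3)(1+t/n)\le a-t/2$ and $(a/3)(1+t/n)\le0.4a$, the bounds (A.5) remain true. The signal and the filler still have errors $O_P(n^{-1/2})$, so the same conclusion follows. □

Fix a latent sample in $\mathcal E$. The *pattern* of a function $v$ is its restriction to $A$. The *count vector* records how many nonfiller predictors have each pattern. Because the predictors are randomly ordered, the observed data are generated from the latent sample and the count vector by a rule that does not depend on $\iota$.

Call a template *exposed* if it has level $0$, or if $|S\setminus A|\le K-1$. Call all other templates, and the signal, *hidden*. In the next two lemmas we do not condition on balance.

**Lemma A.3.** For either $\iota$, deleting all hidden predictors changes the conditional law of the count vector by at most $3/n$ in total variation.

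*Proof.* Condition further on $\xi$ and on the hidden multiplicities. We assign to each hidden function an exposed template with the same pattern, called its proxy. Let $I\subset A$ be the set on which the pattern equals $1$.

If $|I|\le m_0$, take the level-$0$ template whose $g$ is the pattern itself. Otherwise, let $j'$ be the smallest index with $m_{j'}\ge|I|$, which exists because $a\le m_J$. Form $S'$ by adding $m_{j'}-|I|\le K-1$ points of $\Omega\setminus A$ to $I$. Let $g$ be the pattern on $A\setminus I$, a set of at most $3h$ points. The template $(S',g)$ is exposed and has the required pattern.

A hidden template of level $j$ has $|I|\le m_j-K=m_{j-1}$. Its proxy therefore has a strictly lower level.

Including the hidden predictors has the same effect on the count vector as adding their multiplicities to those of their proxies. Shifting a uniform variable on $\{1,\ldots,M\}$ by an integer $x\ge0$ changes its law by at most $x/M$. The exposed multiplicities are independent, so these costs may be summed.

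A template with $|S\cap A|>m_0$ is determined by $A\setminus S$, $S\setminus A$ and $g$, which involve at most $3h$, $4h$ and $3h$ points. There are at most $Q$ such templates. Each hidden one costs at most $M_{j'+1}/M_{j'}=1/(nQ)$. The remaining hidden templates cost at most $Q_0M_1/M_0=1/n$ in total. The signal costs at most $1/M_J=1/n$. □

**Lemma A.4.** After the hidden predictors are deleted, the conditional laws of the count vector for $\iota=0$ and $\iota=1$ differ by at most $20\sqrt\kappa$ in total variation.

*Proof.* These laws depend on $\iota$ and $\xi$ only through the array
$$\{W(S,u)+\iota b:\ |S\setminus A|\le K-1,\ u\in A\setminus S\}.\tag{A.6}$$
We exhibit a small translation of $\xi$ that adds exactly $b$ to every entry.

Let $\omega_\ell=\prod_{i\le K,\,i\ne\ell}i^2/(i^2-\ell^2)$. These are the Lagrange weights for extrapolating from $1^2,\ldots,K^2$ to zero, so
$$\sum_{\ell=1}^K\omega_\ell f(\ell^2)=f(0)\tag{A.7}$$
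for every polynomial $f$ of degree less than $K$. Evaluating the product gives
$$|\omega_\ell|=\frac{2(K!)^2}{(K-\ell)!\,(K+\ell)!}=2\prod_{i=1}^\ell\Big(1-\frac\ell{K+i}\Big)\le2e^{-\ell^2/(2K)}.\tag{A.8}$$

Define $\zeta_T=b\omega_\ell/\tau_\ell$ if $T\subset A$ and $|T|=r_\ell+1$, and $\zeta_T=0$ for all other $T$. Consider an entry of (A.6) with $|S|=m$ and $|S\setminus A|=k\le K-1$. By (4), replacing $\xi$ with $\xi+\zeta$ increases it by
$$b\sum_{\ell=1}^K\omega_\ell\frac{\binom{m-k}{r_\ell}}{\binom m{r_\ell}}
=b\sum_{\ell=1}^K\omega_\ell\prod_{i=0}^{k-1}\Big(1-\frac{\ell^2d}{m-i}\Big)=b,$$
where the last step is (A.7).

It remains to bound the Euclidean norm of $\zeta$. Since $a-m_0\le3h$ and $m_0-r_\ell\ge s/2$,
$$\frac{\binom a{r_\ell+1}}{\binom{m_0}{r_\ell}}\le\frac{2s}{r_\ell}\Big(1+\frac{6h}s\Big)^{r_\ell}\le\frac{2s}{\ell^2d}\,e^{\ell^2/K}.$$
Combining this with (A.8), $d\ge s/(12hK)$, $H_K\le\log(eK)$ and (2), we find
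$$\|\zeta\|_2^2=\sum_{\ell=1}^K\binom a{r_\ell+1}\frac{b^2\omega_\ell^2}{\tau_\ell^2}
\le\frac{8sb^2H_K^2}{d}\le1536\,\frac{h^3KH_K^2}{s^2}\le1536\,\kappa.$$
The laws of $\xi$ and $\xi+\zeta$ differ in total variation by at most $\|\zeta\|_2/2\le20\sqrt\kappa$. □

Average Lemmas A.3 and A.4 over the latent sample. The complement of $\mathcal E$ and the conditioning on balance each contribute $o(1)$. The laws of the data under $\pi_0$ and $\pi_1$ therefore differ by at most $20\sqrt\kappa+o(1)$. This is below $\varepsilon$ for small $\kappa$ and large $n$. By Lemma A.2, it remains only to choose $s,h,K$ satisfying (1) and (2), with $h$ of the required order.

For part (a), take $s=\lfloor n/10\rfloor$, $K=1$ and $h=\lfloor c'n^{2/3}\rfloor$. Both conditions hold when $c'$ is small in terms of $\kappa$.

For part (b), put $L=\min(\log p,n)/\log n$, so that $n^{5/6}\log n\le L\le n/\log n$. Take
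$$s=\lfloor\kappa L/2\rfloor,\qquad h=\lfloor c'L^{3/5}(\log n)^{-2/5}\rfloor,\qquad K=\lceil h^2/s\rceil.$$
Then $h/\sqrt n\ge(c'/2)(\log n)^{1/5}\to\infty$, $h=o(s)$, and $K\le2h^2/s\le h$, which gives (1). Also $s+h^2/K\le2s\le\kappa L$, and
$$h^3K\log^2(eK)\le2h^5(\log n)^2/s\le2c'^5L^3/s\le\kappa s^2$$
for small $c'$. This gives (2). In both cases $h/(2n)\ge\Delta$ with $c=c'/4$. □

*Proof of Corollary 1.* Apply Theorem 1 with $\alpha=\min(\gamma,\eta)$. An interval that contains $\theta$ and has length less than $\theta$ excludes zero. Since $q\le2$, this proves the upper bounds.

By Theorem 2, a level-$\gamma$ test has average power at most $\gamma+\varepsilon$ under $\pi_1$. Taking $\varepsilon<1-\gamma-\eta$ gives $\delta_{n,p}\ge\Delta$. In case (b), $\sqrt n\,\Delta\ge c(\log n)^{1/5}\to\infty$.

Finally, an honest interval contains zero with probability at least $1-\alpha$ under $\pi_0$, and hence at least $1-\alpha-\varepsilon$ under $\pi_1$. Under $\pi_1$ it therefore contains both $0$ and $\theta(P)\ge q_n(P)+\Delta$ with probability at least $1-2\alpha-\varepsilon$. This bound then holds at some $P$ in the support of $\pi_1$. □
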